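# A Termwise Proof of the Monotonicity Theorem for Bayesian Network Sensitivity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolt, De Bock and Renooij identified four categories of Bayesian network parameter whose simultaneous variation moves a probability $\Pr(\mathbf h\mid\mathbf e)$ in a predictable direction, provided that the evidence $\mathbf e$ keeps a positive probability. Their proof derives and differentiates one-way sensitivity functions case by case, and then combines the results. We prove the full theorem from a single inequality between four table entries, which is multiplied over the variables and summed over pairs of value assignments. The proof treats all four categories together and allows zero parameters and arbitrary co-variation. The same authors' preprocessing rules for credal networks under complete independence follow as one corollary, under the same condition on the evidence.

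## 1 INTRODUCTION

A Bayesian network [9] describes a joint distribution by a directed acyclic graph and a table of conditional probabilities for each variable. The entries of these tables, the *parameters*, are seldom known exactly. Sensitivity analysis addresses this problem by studying an outcome probability as a function of the parameters [8]. Credal networks address it by letting each local distribution range over a set [6].

Bolt, De Bock and Renooij [1] connected the two approaches. Their main theorem says that $\Pr(\mathbf h\mid\mathbf e)$ cannot fall when parameters from two specified categories are raised and parameters from two others are lowered, as long as $\Pr(\mathbf e)$ stays positive. It allows certain sets in a credal network to be replaced by single distributions before inference starts. Simultaneous parameter changes had been studied earlier for multi-dimensional classifiers [2], and the categorisation of parameters by graphical criteria was pursued further in [3].

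The proof in [1], the only earlier proof of the theorem known to us, varies one parameter at a time. For three categories it finds the form of the numerator and denominator of the sensitivity function, differentiates the quotient and determines the sign. The fourth category follows by complementation, and a last step passes from one parameter to many.

In this paper we compare the initial and the final network directly. With primes marking the final network, the theorem asserts that

$$\Pr(\mathbf{he})\,{\Pr}'(\mathbf e)\le{\Pr}'(\mathbf{he})\,\Pr(\mathbf e).$$

We show that, when both sides are expanded, this inequality holds term by term and even factor by factor. No functional forms, derivatives or intermediate networks are needed.

The ingredients have precedents. Summing a cross-product inequality is a standard device in the theory of likelihood ratio orders; see for example [10]. Chan and Darwiche [4] control conditional probabilities by comparing the old and new probabilities of complete assignments. De Bock, de Campos and Antonucci [7] compare two complete assignments factor by factor in their work on MAP inference. Observations (A) and (B) below already occur, in essence, within the proofs in [1]. Our contribution is the short route from these observations to the theorem. No cited result is used in our proofs.

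Section 2 fixes notation and Section 3 proves the theorem. Section 4 derives the rules for credal networks, and Section 5 concludes.

## 2 NOTATION

Let $\mathbf V$ be a finite set of variables, each with finitely many values. It is partitioned into hypothesis variables $\mathbf H$, evidence variables $\mathbf E$ and remaining variables $\mathbf R$. Assignments $\mathbf h$ to $\mathbf H$ and $\mathbf e$ to $\mathbf E$ are fixed throughout. The letters $\mathbf a$ and $\mathbf b$ always denote *complete* assignments, that is, assignments to all of $\mathbf V$.

We write $\sim$ between two assignments, and call them *compatible*, when no variable receives different values from them. Otherwise we write $\nsim$. The variables are the nodes of a directed acyclic graph. For a variable $V$, we use $v$ for one of its values and $\boldsymbol\pi$ for an assignment to its parents.

## 3 MONOTONICITY IN BAYESIAN NETWORKS

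We first recall the setting and the categories of [1], and then prove the theorem.

### 3.1 Bayesian network preliminaries

A Bayesian network $\mathcal B$ has a local distribution $\Pr(V\mid\boldsymbol\pi)$ for every $V$ and $\boldsymbol\pi$. By a parameter $\Pr(v\mid\boldsymbol\pi)$ we mean a position in the table of $V$. Two networks on the same graph thus have the same parameters, possibly with different values. A parameter is compatible with an assignment if $v\boldsymbol\pi$ is.

A complete assignment $\mathbf a$ is compatible with exactly one parameter of each variable $V$. We say that $\mathbf a$ *selects* this parameter, and write $\theta_V(\mathbf a)$ for its value. By definition,

$$\Pr(\mathbf a)=\prod_{V\in\mathbf V}\theta_V(\mathbf a),\qquad \Pr(\mathbf{he})=\sum_{\mathbf a\sim\mathbf{he}}\Pr(\mathbf a),\qquad \Pr(\mathbf e)=\sum_{\mathbf b\sim\mathbf e}\Pr(\mathbf b). \tag{1}$$

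A *sensitivity function* expresses $\Pr(\mathbf h\mid\mathbf e)$ in terms of a set of varied parameters. The other entries of each affected local distribution are *co-varied* so that it still sums to one. As in [1], we only consider networks with $\Pr(\mathbf e)>0$.

### 3.2 The effect of simultaneous parameter changes

Table 1 lists the four categories under their names from [1].

**Table 1.** Categories of parameters $\Pr(v\mid\boldsymbol\pi)$. Each category also requires $v\boldsymbol\pi\sim\mathbf e$.

| Category | Variable | Relation to $\mathbf h$ |
|---|---|---|
| 1a | $V\in\mathbf E$, no parent in $\mathbf R$ | $\boldsymbol\pi\sim\mathbf h$ |
| 2a | $V\in\mathbf E$ | $\boldsymbol\pi\nsim\mathbf h$ |
| 3a | $V\in\mathbf H$, binary, no parent in $\mathbf R$ | $\boldsymbol\pi\sim\mathbf h$ and $v\sim\mathbf h$ |
| 3b | $V\in\mathbf H$, binary, no parent in $\mathbf R$ | $\boldsymbol\pi\sim\mathbf h$ and $v\nsim\mathbf h$ |

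Let $X_+$ be the set of all parameters in categories 1a and 3a, and let $X_-$ be the set of those in categories 2a and 3b. For a parameter in $X_+$, the assignment $v\boldsymbol\pi$ is a part of $\mathbf{he}$. For a parameter in $X_-$, it contradicts $\mathbf h$. Hence a complete assignment $\mathbf a\sim\mathbf{he}$

- **(A)** selects every parameter in $X_+$, and
- **(B)** selects no parameter in $X_-$.

These are the only properties of the categories that the proof needs.

**Theorem 1** *Let $\mathcal B$ and $\mathcal B'$ be Bayesian networks on the same graph, with $\Pr(\mathbf e)>0$ and ${\Pr}'(\mathbf e)>0$. Suppose that, in passing from $\mathcal B$ to $\mathcal B'$, a parameter compatible with $\mathbf e$ rises only if it is in $X_+$, and falls only if it is in $X_-$. Then*

$$\Pr(\mathbf h\mid\mathbf e)\le{\Pr}'(\mathbf h\mid\mathbf e).$$

**Proof.** Take complete assignments $\mathbf a\sim\mathbf{he}$ and $\mathbf b\sim\mathbf e$. Both select only parameters compatible with $\mathbf e$. We claim that, for every variable $V$,

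$$\theta_V(\mathbf a)\,\theta'_V(\mathbf b)\le\theta'_V(\mathbf a)\,\theta_V(\mathbf b). \tag{2}$$

If $\mathbf a$ and $\mathbf b$ select the same parameter of $V$, the two sides are equal. Otherwise, the parameter selected by $\mathbf b$ is not in $X_+$, by (A), and the one selected by $\mathbf a$ is not in $X_-$, by (B). So $\theta'_V(\mathbf b)\le\theta_V(\mathbf b)$ and $\theta_V(\mathbf a)\le\theta'_V(\mathbf a)$, which gives (2).

Multiplying (2) over all $V$ yields $\Pr(\mathbf a)\,{\Pr}'(\mathbf b)\le{\Pr}'(\mathbf a)\,\Pr(\mathbf b)$. Summing over all $\mathbf a\sim\mathbf{he}$ and $\mathbf b\sim\mathbf e$ yields $\Pr(\mathbf{he})\,{\Pr}'(\mathbf e)\le{\Pr}'(\mathbf{he})\,\Pr(\mathbf e)$. Now divide by $\Pr(\mathbf e)\,{\Pr}'(\mathbf e)$. $\square$

Theorem 1 of [1] is phrased in terms of the sensitivity function $\Pr(\mathbf h\mid\mathbf e)(\vec x_+,\vec x_-)$, for arbitrary sets $\vec x_+\subseteq X_+$ and $\vec x_-\subseteq X_-$. It states that this function does not decrease when $\vec x_+$ is raised and $\vec x_-$ is lowered, and does not increase under the opposite change.

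The first kind of change meets our hypothesis under every co-variation scheme. For an evidence variable, the co-varied parameters are incompatible with $\mathbf e$, so the hypothesis places no restriction on them. For a binary hypothesis variable, the 3a parameter rises exactly when its complement, the 3b parameter, falls. The opposite change is covered by interchanging $\mathcal B$ and $\mathcal B'$. The theorem of [1] is therefore proved in full.

As an illustration, take binary variables $H,R,E,F$ with arcs $H\to E$, $H\to F$ and $R\to F$, and the outcome probability $\Pr(h\mid ef)$. Then

$$X_+=\{\Pr(h),\ \Pr(e\mid h)\},\qquad X_-=\{\Pr(\bar h),\ \Pr(e\mid\bar h),\ \Pr(f\mid\bar hr),\ \Pr(f\mid\bar h\bar r)\}.$$

Raising $\Pr(e\mid h)$ may enlarge the term of the denominator $\Pr(ef)$ that belongs to $\mathbf b=h\bar ref$. However, every term of the numerator $\Pr(hef)$ contains this same parameter, so (2) holds with equality at $E$.

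### 3.3 Multi-valued hypothesis variables

Properties (A) and (B) survive if the word "binary" is deleted from Table 1, and hence so does Theorem 1. Its hypothesis then restricts the co-variation: when a 3a parameter is raised, no other entry of its local distribution may rise. Proportional co-variation satisfies this restriction.

Some restriction is necessary. Let a three-valued $H$ be the only parent of $E$, with $\Pr(e\mid H)=(\tfrac12,\tfrac12,0)$, and let $h$ be its first value. Changing $\Pr(H)$ from $(\tfrac14,\tfrac14,\tfrac12)$ to $(\tfrac13,\tfrac23,0)$ raises $\Pr(h)$, but lowers $\Pr(h\mid e)$ from $\tfrac12$ to $\tfrac13$.

In the rest of the paper we use Table 1 as it stands.

## 4 CONSEQUENCES FOR CREDAL NETWORKS

We now obtain the three preprocessing rules of [1, Propositions 4–6] from one application of Theorem 1.

### 4.1 Credal network preliminaries

A credal network [6] specifies, for every $V$ and $\boldsymbol\pi$, a non-empty closed convex set $\mathcal M(V\mid\boldsymbol\pi)$ of distributions, called a *local credal set*. Under complete independence, which we assume as in [1], it represents the set $\mathbb B$ of Bayesian networks obtained by choosing one member from each local credal set. We require $\Pr(\mathbf e)>0$ for all $\mathcal B\in\mathbb B$. The lower and upper probabilities of interest are

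$$\underline{\Pr}(\mathbf h\mid\mathbf e)=\min_{\mathcal B\in\mathbb B}\Pr(\mathbf h\mid\mathbf e),\qquad \overline{\Pr}(\mathbf h\mid\mathbf e)=\max_{\mathcal B\in\mathbb B}\Pr(\mathbf h\mid\mathbf e).$$

Algorithms and complexity results for such bounds are surveyed in [5].

### 4.2 Replacing credal sets by single distributions

The four types of local credal set in [1] can be described as follows.

**Definition 1 (Types and key parameters)** *A local credal set $\mathcal M(V\mid\boldsymbol\pi)$ has* Type 0 *if $\boldsymbol\pi\nsim\mathbf e$. It has* Type I, II *or* III *if one of its parameters $\Pr(v\mid\boldsymbol\pi)$ is in category 1a, 2a or 3a, respectively. That parameter is then unique, and we call it the* key parameter.

**Corollary 1** *Let $\mathbb B$ be a credal network with $\Pr(\mathbf e)>0$ for all $\mathcal B\in\mathbb B$. Take any collection of local credal sets of Types 0, I, II and III. Replace each by a single distribution, not necessarily one of its members, subject to these rules:*

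- *for Type 0, the distribution is arbitrary;*
- *for Types I and III, the key parameter equals its maximum over the credal set;*
- *for Type II, the key parameter equals its minimum over the credal set.*

*Then $\overline{\Pr}(\mathbf h\mid\mathbf e)$ is unchanged. With maximum and minimum interchanged, the same holds for $\underline{\Pr}(\mathbf h\mid\mathbf e)$.*

**Proof.** First choose every replacement inside its credal set, which is possible by compactness. The reduced credal network $\mathbb B'$ is then a subset of $\mathbb B$. Given $\mathcal B\in\mathbb B$, substitute the replacements to obtain $\mathcal B'\in\mathbb B'$. Among the parameters compatible with $\mathbf e$, this can raise only those in categories 1a and 3a, and lower only those in categories 2a and 3b. Theorem 1 gives $\Pr(\mathbf h\mid\mathbf e)\le{\Pr}'(\mathbf h\mid\mathbf e)$, so the maxima over $\mathbb B$ and $\mathbb B'$ coincide.

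For Type III, the key parameter determines the whole distribution. Any other permitted choice of replacements therefore differs from the first only in parameters incompatible with $\mathbf e$. By (1), these occur in neither $\Pr(\mathbf{he})$ nor $\Pr(\mathbf e)$.

For the lower probability, apply Theorem 1 with $\mathcal B$ and $\mathcal B'$ interchanged. $\square$

In the example of Section 3.2, the corollary applies to five of the eight local credal sets. Only $\mathcal M(R)$, $\mathcal M(F\mid hr)$ and $\mathcal M(F\mid h\bar r)$ remain to be optimised over.

### 4.3 A special case

Suppose that $\mathbf R$ is empty, and that every hypothesis variable is binary and has no parent in $\mathbf H$. A local credal set that is not of Type 0 then has Type I or II if $V\in\mathbf E$, and Type III if $V\in\mathbf H$. Corollary 1 applies to all local credal sets at once. We thus recover the conclusion of [1] that, for such networks, each of the two bounds can be computed from a single Bayesian network.

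## 5 CONCLUSIONS AND FUTURE WORK

The monotonicity theorem of Bolt, De Bock and Renooij rests on two facts. A parameter in $X_+$ occurs in every term of $\Pr(\mathbf{he})$, and a parameter in $X_-$ occurs in none. Inequality (2) turns these facts into the theorem for all four categories and any number of parameters at once, and the credal preprocessing rules follow.

The argument makes no use of d-separation. A natural next step is to examine how much of the graphical categorisation in [3] can be obtained by applying (2) after irrelevant variables have been summed out.

## REFERENCES

[1] J. H. Bolt, J. De Bock, S. Renooij. 2016. Exploiting Bayesian network sensitivity functions for inference in credal networks. *Proceedings of the 22nd European Conference on Artificial Intelligence*.

[2] J. H. Bolt, L. C. van der Gaag. 2015. Balanced tuning of multi-dimensional Bayesian network classifiers. *Proceedings of ECSQARU 2015*, Springer.

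[3] J. H. Bolt, S. Renooij. 2017. Structure-based categorisation of Bayesian network parameters. *Proceedings of ECSQARU 2017*, Springer.

[4] H. Chan, A. Darwiche. 2005. A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning* 38(2), 149–174.

[5] D. D. Mauá, F. G. Cozman. 2020. Thirty years of credal networks: Specification, algorithms and complexity. *International Journal of Approximate Reasoning* 126, 133–157.

[6] F. G. Cozman. 2000. Credal networks. *Artificial Intelligence* 120, 199–233.

[7] J. De Bock, C. P. de Campos, A. Antonucci. 2014. Global sensitivity analysis for MAP inference in graphical models. *Advances in Neural Information Processing Systems* 27.

[8] U. Kjærulff, L. C. van der Gaag. 2000. Making sensitivity analysis computationally efficient. *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*, 317–325.

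[9] J. Pearl. 1988. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann.

[10] W. Whitt. 1982. Multivariate monotone likelihood ratio and uniform conditional stochastic order. *Journal of Applied Probability* 19(3), 695–701.
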